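# Order of contact and the exact sample sizes for identifying piecewise demographic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population size histories are often inferred by fitting a piecewise model to the sample frequency spectrum (SFS) of $n$ sequences. Bhaskar and Song showed that, under Kingman's coalescent, the exact normalized expected SFS determines a history with $K$ pieces up to scale once $n\ge 4K-1$ for exponential pieces, and once $n\ge 6K-2$ for generalized-exponential pieces. Counting parameters shows only that $n\ge 3K$ and $n\ge 4K$ are necessary. We close this gap for every $K\ge2$ in their setting, where the size may jump between pieces. Neither of their bounds can be lowered, even if the change points are known. We also find the exact sample size needed near each nondegenerate history: every order of contact between adjacent pieces costs one more sequence. For almost every history, $3K+1$ and $4K+1$ sequences suffice, and these numbers are also optimal. With one sequence fewer, there are open sets of spectra with at least $2^{K-1}$ and $3^{K-1}$ different explanations. At every larger sample size, the expected log-likelihood has at least that many local maxima for an open set of true histories. For a correctly specified piecewise-constant model, in contrast, every local maximum of the expected log-likelihood is global.

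## 1. Introduction

The genetic variation in a sample of genomes carries information about the past size of the population. A common way to extract it is to summarize the data by the sample frequency spectrum (SFS), the distribution of the number of mutant copies at a polymorphic site. One then maximizes a likelihood over histories made of a few constant or exponential pieces [5, 10]. For this to make sense, different histories in the model must predict different spectra.

Myers, Fefferman and Patterson [14] showed that this fails for unrestricted histories, however large the sample. Bhaskar and Song [4] recovered identifiability for piecewise models by means of Descartes' rule of signs. For $K$ constant, exponential or generalized-exponential pieces, they proved that $2K$, $4K-1$ or $6K-2$ sequences suffice. The first number matches the parameter count and is therefore optimal. For the other two models, the parameter count gives only the lower bounds $3K$ and $4K$. Later work extended the sufficient conditions to coalescents with multiple mergers [19], described the set of spectra of piecewise-constant histories [17], and studied the limits imposed by finite data [1, 20]. To our knowledge, neither end of the gap has been improved.

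In this paper, we determine the exact thresholds. For $K\ge2$, the smallest sample sizes at which the exact expected SFS identifies histories up to scale are as follows.

| Pieces | Parameters | Almost every history | Every history |
|---|---|---|---|
| Constant | $2K-1$ | $2K$ | $2K$ |
| Exponential | $3K-1$ | $3K+1$ | $4K-1$ |
| Generalized-exponential | $4K-1$ | $4K+1$ | $6K-2$ |

The difference between the last two columns is explained by a local formula (Theorem 1). Near a nondegenerate piecewise-exponential history that is continuous at $j$ of its change points, the SFS separates histories if and only if $n\ge 3K+j$. Thus the worst case occurs next to every nondegenerate continuous history, and does not require short epochs or extreme sizes. We also address the local optima of the likelihood, a concern raised in [4, Section 4]. Even with perfect data and an arbitrarily large sample, there can be exponentially many in $K$ for exponential pieces (Theorem 6). For constant pieces, with perfect data from the model, there are no spurious ones (Theorem 7).

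The proofs rest on two ideas. First, if two adjacent pieces cross, switching between them slightly before or slightly after the crossing gives almost the same spectrum. We make this cancellation exact by shaping the difference of the pieces like a Legendre polynomial on a short window and applying Brouwer's theorem. Second, when the spectra of a model form a hypersurface, its normal vector defines an exponential sum from whose zeros the change points can be read off. Two sheets of the hypersurface therefore cannot be tangent.

Several ingredients have precedents. For consecutive polynomial moments of sums of derivatives of point masses, local invertibility, spurious solutions and generic recovery from few moments are studied in [2, 3, 9]. That theory uses linear recurrences among the moments, which the SFS does not supply. Proving generic uniqueness through tangent hyperplanes is an idea from the theory of secant varieties [7]. The zero counts we use are standard for Chebyshev systems [12] and in nonlinear approximation [6]. The order of contact at a change point is also known to govern estimation rates in segmented regression [8].

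Section 2 states the results, Section 3 proves them, and Section 4 discusses their scope.

## 2. Main results

### 2.1. Model and notation

We use the setting of [4]: Kingman's coalescent with neutral infinite-sites mutation, in which two lineages merge at rate $1/\eta(t)$ at time $t$ in the past. Put $R(t)=\int_0^t du/\eta(u)$. We describe a history by the time-rescaled function $h=\eta\circ R^{-1}$. Real time is recovered from rescaled time $\tau$ as $t=\int_0^\tau h$. The expected time to the first coalescence among $m$ lineages is
$$c_m(h)=\int_0^\infty h(\tau)e^{-\lambda_m\tau}\,d\tau,\qquad \lambda_m=\binom m2 .$$

For a sample of size $n$, let $g_b(h)$ be the expected total length of the branches with $b$ descendants, $1\le b\le n-1$. By the *SFS* we mean the normalized expected spectrum $\xi_b=g_b/\sum_k g_k$. There is an invertible matrix $W$, depending only on $n$, such that
$$\mathbf g=W\mathbf c,\qquad \mathbf c=(c_2,\dots,c_n); \tag{1}$$
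see [16] and [4, Lemma 1]. Hence two histories have the same SFS exactly when their vectors $\mathbf c$ are proportional.

Replacing $\eta(t)$ by $\kappa\eta(t/\kappa)$ replaces $h$ by $\kappa h$ and preserves the SFS. We call $h$ and $\kappa h$ *equivalent*. Two distinct histories with the same $\mathbf c$ are inequivalent and have the same SFS. Conversely, two inequivalent histories with the same SFS can be rescaled to distinct histories with the same $\mathbf c$.

### 2.2. Piecewise models and orders of contact

The generalized-exponential law $d\eta/dt=\beta\eta^\gamma$ becomes, in rescaled time,
$$\varphi'=\beta\varphi^{\gamma+1}. \tag{2}$$
We index the three families of [4] by their number $d$ of parameters:

- $d=1$: constant pieces ($\beta=0$);
- $d=2$: exponential pieces ($\beta\in\mathbb R$, $\gamma=1$);
- $d=3$: generalized-exponential pieces ($\beta\in\mathbb R$, $\gamma\ge0$).

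Throughout, $d\in\{1,2,3\}$ and $K\ge2$ are fixed, and
$$p=(d+1)K-1 .$$

**Definition 1** (The model $\mathcal M_K$). A history $h$ belongs to $\mathcal M_K$ if $c_2(h)<\infty$ and there are points $0=s_0<s_1<\dots<s_k=\infty$, with $k\le K$, such that on each epoch $[s_{i-1},s_i)$ it equals a member $\varphi_i$ of the family. Each $\varphi_i$ must be positive and finite on the closure of its epoch in $\mathbb R$. Jumps at the change points are allowed. We call $h$ *identifiable* at sample size $n$ if every history in $\mathcal M_K$ with the same SFS is equivalent to $h$.

For $d=1,2$ this is the class studied in [4]. For $d=3$ it is slightly larger, since [4] asks that each piece extend positively to all later real times. That condition holds whenever $\beta<0$ and $\gamma>1$, and our sharpness examples will have this form.

**Definition 2** (Regular histories). A history in $\mathcal M_K$ is *regular* if it has $K$ pieces, adjacent pieces are different analytic functions, and

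- for $d=2$, the last piece has $\beta_K<0$;
- for $d=3$, all $\beta_i\ne0$ and all $\gamma_i>0$ (which forces $\beta_K<0$).

The *order of contact* $r_i$ is the order of vanishing of $\varphi_i-\varphi_{i+1}$ at $s_i$. We put
$$r(h)=\sum_{i=1}^{K-1}r_i,\qquad \mu(h)=\prod_{i=1}^{K-1}(r_i+1).$$

The change points and the parameters of the pieces identify the regular histories with an open set $\Omega\subset\mathbb R^p$. Neighborhoods and null sets refer to these coordinates. All other histories lie in families with fewer than $p$ parameters.

The value $r_i=0$ means a jump, $r_i=1$ a corner, and $r_i=2$ a continuously differentiable join. By Lemma 9 below, $r_i\le d-1$. We say that $h$ has *maximal contact* if every $r_i=d-1$. Such histories exist. For $d=2$, take a continuous history with distinct negative rates $\beta_i$. For $d=3$, take a continuous history with distinct exponents $\gamma_i>1$, with $\beta_1<0$, and with $\beta_{i+1}h(s_i)^{\gamma_{i+1}}=\beta_i h(s_i)^{\gamma_i}$.

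### 2.3. Lower bounds on the sample size

We say that the SFS *separates histories near* $h$ if $h$ has a neighborhood in which any two histories with the same SFS are equivalent.

**Theorem 1** (Exact local sample size). *The SFS separates histories near a regular history $h$ if and only if*
$$n\ \ge\ (d+1)K+r(h).$$

At a history of maximal contact, the right-hand side equals the sufficient sample size of [4, Corollaries 7–9].

**Corollary 2** (Optimality of the Bhaskar–Song bounds). *Every history in $\mathcal M_K$ is identifiable if and only if $n\ge d(2K-1)+1$. For $d=1,2,3$ this threshold is $2K$, $4K-1$ and $6K-2$.*

The general bound of [4, Theorem 6] is $2K+(2K-1)\mathscr S$, where $\mathscr S$ is the largest number of times that two shifted, time-rescaled pieces can cross. It too is attained for every value of $\mathscr S$. Indeed, the proof of Theorem 1 uses only the conclusions of Lemma 9 and the analyticity of $\mathbf c$. For any $d\ge1$, both hold for pieces that are polynomials in $\tau$ of degree $d-1$, positive from the start of their epoch onward. This family has $\mathscr S=d-1$, and $(1+\tau)^{d-1}+\sum_i(\tau-s_i)_+^{d-1}$ has maximal contact.

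One might expect known change points to reduce the sample size. For constant pieces, [4, Section 4] states that $K+1$ sequences then suffice. For the normalized SFS this is not so, because the unknown scale moves one grid of change points relative to the other.

**Theorem 3** (Known change points). *Fix real times $0<t_1<\dots<t_{K-1}$. If $n\le d(2K-1)$, there are two inequivalent histories in $\mathcal M_K$ that have the same SFS and whose pieces change only at these times.*

Theorem 3 makes no claim about the case in which $\mathbf c$ itself, including its scale, is known.

### 2.4. Identifiability of almost every history

Once a null set is discarded, one sequence more than the parameter count requires is enough.

**Theorem 4.** *If $n\ge(d+1)K+1$, the regular histories that are not identifiable form a set of Hausdorff dimension at most $p-1$, and hence a null set. If $n<(d+1)K$, no regular history with a jump at every change point is identifiable.*

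At the remaining sample size, the orders of contact give the exact local number of solutions.

**Theorem 5.** *Let $n=(d+1)K$ and let $h$ be regular. Every neighborhood $V$ of $h$ contains a nonempty open set of histories whose SFS is produced by at least $\mu(h)$ pairwise inequivalent histories in $V$. If $V$ is small enough, no SFS is produced by more than $\mu(h)$ such histories.*

Maximal contact gives $\mu(h)=d^{K-1}$. For $d=2,3$, almost every history is therefore identifiable if and only if $n\ge(d+1)K+1$.

### 2.5. Local maxima of the likelihood

If the true history is $x^*$, the expected log-likelihood per polymorphic site of a candidate $x$ is
$$\ell(x)=\sum_{b=1}^{n-1}\xi_b(x^*)\log\xi_b(x).$$
Its global maxima are the histories with the same SFS as $x^*$. A larger sample removes the exact ambiguity of Theorem 5, but the competing solutions can remain as local maxima.

**Theorem 6.** *Let $n\ge(d+1)K$ and let $h$ be regular. Every neighborhood $V$ of $h$ contains a nonempty open set of true histories $x^*$ for which $\ell$ has at least $\mu(h)$ pairwise inequivalent local maxima in $V$, each strict up to equivalence.*

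The open set may depend on $n$. When $x^*$ is identifiable, at most one of these maxima is global. So for every $n\ge4K-1$, a correctly specified piecewise-exponential model can have $2^{K-1}-1$ spurious local maxima. This cannot happen with constant pieces.

**Theorem 7.** *Let $d=1$, $n\ge2$ and $x^*\in\mathcal M_K$. Regard $\ell$ as a function of $K$ positive sizes, not necessarily distinct, and change points $0<s_1<\dots<s_{K-1}$. Then every local maximum of $\ell$ is global.*

### 2.6. The folded spectrum

The folded SFS merges the entries $b$ and $n-b$. The second threshold below shows that the bound of [4, Theorem 12] is optimal for all three families.

**Theorem 8.** *Suppose that only the folded SFS is given.*

1. *It separates histories near a regular $h$ if and only if $n\ge2(p+r(h))$.*
2. *Every history in $\mathcal M_K$ is identifiable if and only if $n\ge2d(2K-1)$.*
3. *For $d=2,3$, almost every regular history is identifiable if and only if $n\ge2(d+1)K$.*

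## 3. Proofs

To cover both kinds of spectrum, let $\mathcal I$ be any set of $N$ integers $m\ge2$, and write
$$\mathbf e(\tau)=(e^{-\lambda_m\tau})_{m\in\mathcal I},\qquad \mathbf c(h)=\int_0^\infty h\,\mathbf e\,d\tau\in\mathbb R^N .$$
For the unfolded SFS, $\mathcal I=\{2,\dots,n\}$ and $N=n-1$. Let $\mathcal E$ be the span of the coordinates of $\mathbf e$. Zeros are counted with multiplicity unless we say otherwise.

We parametrize a piece by the first $d$ of the numbers $(\nu,\beta,\gamma)$, where $\nu$ is its value at a fixed reference point.

**Lemma 9.** *Let $\varphi,\psi$ be members of the family, defined on a common open interval.*

*(i) If $\varphi\ne\psi$, then $\varphi-\psi$ has at most $d-1$ zeros.*

*(ii) If $d=3$, assume that $\varphi$ has $\beta\ne0$ and $\gamma>0$. The derivatives of $\varphi$ with respect to its parameters span a $d$-dimensional space $U$. This space has a basis $u_1,\dots,u_d$ such that, for each $k\le d$, every nontrivial combination of $u_1,\dots,u_k$ has at most $k-1$ zeros.*

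**Proof.** The case $d=1$ is trivial. For $d=2$, the reciprocals $1/\varphi$ and $1/\psi$ are affine. This gives (i), and (ii) with the basis $\varphi^2,\tau\varphi^2$.

Let $d=3$. A nonconstant solution of (2) has nonvanishing derivative, so (i) is clear if either function is constant. Otherwise, the zeros of $\varphi-\psi$ correspond, with multiplicity, to those of $\varphi^{-1}-\psi^{-1}$ on the intersection of the two ranges. The derivative of this difference of inverse functions has the form $y^{-\gamma_1-1}/\beta_1-y^{-\gamma_2-1}/\beta_2$. If it vanishes identically, the difference is a nonzero constant. If not, it has at most one zero, and Rolle's theorem gives (i).

For (ii), differentiate the identity $\int_\nu^{\varphi(\tau)}dy/(\beta y^{\gamma+1})=\tau-\tau_0$ in a direction $(\dot\nu,\dot\beta,\dot\gamma)$. The resulting variation $u$ of $\varphi$ satisfies
$$\frac{u(\tau)}{\varphi'(\tau)}=\frac{\dot\nu}{\varphi'(\tau_0)}+\frac{\dot\beta}{\beta}(\tau-\tau_0)+\dot\gamma\int_{\tau_0}^\tau\log\varphi .$$
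Take the basis $\varphi',\ \tau\varphi',\ \varphi'\int_{\tau_0}^\tau\log\varphi$. The second derivative of the integral is $\varphi'/\varphi\neq0$, so Rolle's theorem applies again. ∎

Part (ii) of the next lemma is the form of Descartes' rule used in [4].

**Lemma 10.** *(i) A nonzero $P\in\mathcal E$ has at most $N-1$ real zeros.*

*(ii) Let $x\ne y$ be histories. If $(0,\infty)$ can be cut into at most $N$ intervals, inside each of which $x-y$ is nonnegative or nonpositive, then $\mathbf c(x)\ne\mathbf c(y)$.*

*(iii) If a nonzero $P\in\mathcal E$ is orthogonal on an interval to a space $U$ as in Lemma 9, then $P$ has at least $d$ distinct zeros in the interior of that interval.*

**Proof.** Part (i) is classical: divide by one exponential, differentiate, and use induction and Rolle's theorem.

For (ii), merge intervals until the signs alternate, leaving $k\le N-1$ cut points. Some nontrivial combination $P$ of $k+1$ of the exponentials vanishes at these points. By (i), they are its only zeros and are simple. Thus $P\cdot(x-y)$ has one sign, and its integral is nonzero.

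For (iii), suppose that $P$ changes sign at exactly $k\le d-1$ interior points. Some nontrivial combination $u$ of $u_1,\dots,u_{k+1}$ vanishes there, and these are its only zeros and are simple. Then $\int Pu\ne0$, a contradiction. ∎

We now set up local coordinates. Fix a regular history $h$ with change points $s=(s_i)$. Write nearby histories as $(\theta,\sigma)$, where $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{dK}$ parametrizes the pieces and $\sigma$ lists the change points. Let $h=(\theta^0,s)$.

The pieces extend analytically past the finite ends of their epochs. The last piece is constant or of the form $(a+b\tau)^{-1/\gamma}$ with $b>0$, and it stays polynomially bounded under small complex changes of its parameters. Hence $\mathbf c(\theta,\sigma)$ is real analytic. With $q_i=\varphi_i-\varphi_{i+1}$, which depends on $\theta$ only, we have
$$\mathbf c(\theta,\sigma)-\mathbf c(\theta,\sigma')=\sum_{i=1}^{K-1}\int_{\sigma_i'}^{\sigma_i}q_i\,\mathbf e\,d\tau . \tag{3}$$
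Let $L:\mathbb R^{dK}\to\mathbb R^N$ be the derivative of $\mathbf c$ with respect to $\theta$ at $h$.

**Lemma 11.** *Let $k_1,\dots,k_{K-1}\ge0$ be integers and $D=dK+\sum k_i$. The $D$ vectors consisting of the columns of $L$ and the derivatives $\mathbf e^{(j)}(s_i)$, $0\le j<k_i$, have rank $\min(N,D)$.*

**Proof.** Suppose that $N\le D$ and that $v\ne0$ is orthogonal to all these vectors. By Lemma 10(iii), $P=v\cdot\mathbf e$ has at least $d$ zeros inside each epoch. It also vanishes to order at least $k_i$ at $s_i$. These $D\ge N$ zeros contradict Lemma 10(i). If $N>D$, apply this conclusion to any $D$ of the coordinates. ∎

Next we magnify the change points. Put $A_{ik}=q_i^{(k)}(s_i)/k!$ for $0\le k<d$. The map $\theta\mapsto(\theta_1,(A_{ik}))$ is a local analytic diffeomorphism. Indeed, its Jacobian is block triangular, and the diagonal blocks are invertible because no nonzero element of a space $U$ vanishes to order $d$. At $h$ we have $A_{ik}=0$ for $k<r_i$, and the value of $A_{ir_i}$ is a number $A_i\neq0$.

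Given bounded numbers $\alpha_{ik}$ and small numbers $w_i$ of either sign, define $\theta(\alpha,w)$ by setting
$$A_{ik}=w_i^{\,r_i-k}\alpha_{ik}\qquad(0\le k<r_i)$$
and keeping $\theta_1$ and all other $A_{ik}$ at their values at $h$. Then $\theta(\alpha,0)=\theta^0$. For this choice of $\theta$, Taylor's formula gives
$$q_i(s_i+w_iz)=w_i^{\,r_i}Q_i(z),\qquad Q_i(z)=A_iz^{r_i}+\sum_{k<r_i}\alpha_{ik}z^k+w_iE_i(z,\alpha,w), \tag{4}$$
where $E_i$ is analytic in all its arguments, including at $w=0$.

**Proof of Theorem 1.** If two histories near $h$ have proportional vectors $\mathbf c$, the factor is near $1$. So the SFS separates histories near $h$ exactly when $\mathbf c$ is injective near $h$. We must show that this happens if and only if
$$N\ge D:=dK+\sum_i(r_i+1)=p+r(h).$$

*Sufficiency.* Let $x\ne y$ be close to $h$. For each $i$, call the interval between their $i$th change points the $i$th window. On this window, $x-y$ is, up to sign, the difference of a piece close to $\varphi_i$ and a piece close to $\varphi_{i+1}$. Its $r_i$th derivative does not vanish there, so it has at most $r_i$ zeros. On each of the $K$ intervals outside the windows, $x-y$ vanishes identically or has at most $d-1$ zeros, by Lemma 9(i). This gives at most $D$ intervals of constant sign, and Lemma 10(ii) applies.

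*Necessity.* By enlarging $\mathcal I$, we may assume that $N=D-1$. Define a linear map $M:\mathbb R^D\to\mathbb R^N$ by
$$M(a,b)=La+\sum_{i}\sum_{j=0}^{r_i}b_{ij}\frac{\mathbf e^{(j)}(s_i)}{j!}.$$
By Lemma 11, $M$ is onto and its kernel is spanned by a vector $(a^*,b^*)$. Every $b^*_{ir_i}$ is nonzero, because deleting $\mathbf e^{(r_i)}(s_i)$ leaves $N$ independent vectors, again by Lemma 11. Fix a compact neighborhood $B$ of $(a^*,b^*)$ on which no $b_{ir_i}$ vanishes. For $(a,b)\in B$ and small $\varepsilon>0$, we construct two histories whose vectors $\mathbf c$ differ by $\varepsilon M(a,b)+o(\varepsilon)$.

Let $\Lambda_r$ be the monic Legendre polynomial of degree $r$ on $[-1,1]$, and let $\omega_r=\int_{-1}^1\Lambda_r(z)z^r\,dz>0$. Consider the following equations for $\alpha$:
$$\int_{-1}^1Q_i(z)z^j\,dz=v_{ij}\qquad(1\le i<K,\ 0\le j<r_i). \tag{5}$$
At $w=0$ and $v=0$ they are solved by $Q_i=A_i\Lambda_{r_i}$. The Jacobian with respect to $\alpha$ is then block diagonal, with Gram matrices of monomials as its blocks. By the implicit function theorem, (5) has a continuous solution $\alpha(w,v)$ for small $(w,v)$, and $Q_i\to A_i\Lambda_{r_i}$ uniformly on $[-1,1]$ as $(w,v)\to0$.

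Define real numbers $w_i\ne0$ and $v_{ij}$ by
$$A_i\,\omega_{r_i}w_i^{2r_i+1}=\varepsilon b_{ir_i},\qquad v_{ij}=\varepsilon b_{ij}\,w_i^{-(r_i+j+1)}\quad(j<r_i).$$
The first equation is solvable because its exponent is odd. Moreover $v_{ij}=O(|w_i|^{r_i-j})$, so $(w,v)\to0$ uniformly on $B$. Let $\theta=\theta(\alpha(w,v),w)$, and put
$$x=(\theta+\varepsilon a,\ s+w),\qquad y=(\theta,\ s-w).$$
These histories depend continuously on $(a,b)$ and tend to $h$. They are distinct, since they are regular and have different change points.

Expanding $\mathbf e$ at $s_i$ and using (4), we get
$$\int_{s_i-w_i}^{s_i+w_i}q_i\,\mathbf e\,d\tau=\sum_{j=0}^{r_i}\left(w_i^{\,r_i+j+1}\int_{-1}^1Q_i(z)z^j\,dz\right)\frac{\mathbf e^{(j)}(s_i)}{j!}+O(|w_i|^{2r_i+2}).$$
The coefficient in parentheses equals $\varepsilon b_{ij}$ for $j<r_i$, and $\varepsilon b_{ir_i}+o(\varepsilon)$ for $j=r_i$. The remainder is $o(\varepsilon)$. Also, $\mathbf c(\theta+\varepsilon a,s+w)-\mathbf c(\theta,s+w)=\varepsilon La+o(\varepsilon)$. By (3),
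$$F_\varepsilon(a,b):=\frac{\mathbf c(x)-\mathbf c(y)}{\varepsilon}\longrightarrow M(a,b)\quad\text{uniformly on }B.$$

Let $M^+$ be a right inverse of $M$. On a small closed ball about $0$ in $\mathbb R^N$, the continuous map
$$\zeta\mapsto\zeta-F_\varepsilon\big((a^*,b^*)+M^+\zeta\big)$$
tends uniformly to $0$. For small $\varepsilon$ it sends the ball into itself, so it has a fixed point by Brouwer's theorem. At that point $\mathbf c(x)=\mathbf c(y)$. ∎

**Proof of Corollary 2.** Necessity is Theorem 1 at a history of maximal contact. Sufficiency is due to [4], whose argument also covers Definition 1. The change points of two histories cut the half-line into at most $2K-1$ intervals. By Lemma 9(i), each splits into at most $d$ intervals on which the difference has constant sign. Lemma 10(ii) then applies when $N\ge d(2K-1)$. ∎

**Proof of Theorem 3.** We may assume that $N=d(2K-1)-1$. Choose $\kappa>0$ so that the sets $\{t_i\}$ and $\{\kappa t_i\}$ are disjoint. Fix a single piece $\varphi^0$ on $[0,\infty)$, with $\beta<0$ if $d\ge2$ and $\gamma>1$ if $d=3$. Then $\int_0^\infty\varphi^0=\infty$. Let $U$ be its space from Lemma 9.

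Let $x$ have $K$ pieces close to $\varphi^0$ and real-time change points $t_i$. Let $y$ have $K$ pieces close to $\varphi^0$ and real-time change points $\kappa t_i$, with first piece exactly $\varphi^0$. The pair has $N+1$ parameters. The rescaled change points are smooth functions of these parameters, by the implicit function theorem applied to $\int_0^{\sigma_i}x=t_i$ and its analogue for $y$.

At the base point $x=y=\varphi^0$, the $2K-2$ rescaled change points are distinct, and by (3) moving them has no first-order effect. The derivative of $\mathbf c(x)-\mathbf c(y)$ therefore takes all values $\int u\,\mathbf e$, where $u$ agrees with some element of $U$ on each of the $2K-1$ resulting intervals. To see this, write $u$ as an element of $U$ plus one term $u_\sigma\mathbf 1_{[\sigma,\infty)}$, $u_\sigma\in U$, for each change point $\sigma$. Assign the first term to $x$, and each other term to the history that has that change point.

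A nonzero $P\in\mathcal E$ orthogonal to all such $u$ would have $N+1$ zeros by Lemma 10(iii), which is impossible. So the derivative is onto, and the solutions of $\mathbf c(x)=\mathbf c(y)$ form a curve through the base point.

Suppose that $x=y$ at a nearby point of this curve. Since their change points are disjoint, both functions are analytic throughout, so every piece equals $\varphi^0$. Thus $x\ne y$ at all other nearby points of the curve. The histories $x$ and $y/\kappa$ are then inequivalent, have the same SFS, and change pieces only at the real times $t_i$. ∎

**Proof of Theorem 4.** Let $\Omega^\circ\subset\Omega$ be the open set on which all $r_i=0$. Its complement in $\Omega$ lies in finitely many hypersurfaces. On $\Omega^\circ$, the Jacobian of $\mathbf c$ consists of $L$ and the columns $q_i(s_i)\mathbf e(s_i)$, with $q_i(s_i)\ne0$. By Lemma 11, it has rank $\min(N,p)$. If $N<p$, every point of $\Omega^\circ$ lies in a fiber of positive dimension. This proves the second assertion.

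For the first assertion, it suffices to take $N=p+1$. We bound the set of $x\in\Omega^\circ$ for which $\mathbf c(x)=\mathbf c(y)$ for some $y\ne x$ in $\mathcal M_K$.

*Case 1: $y\notin\Omega^\circ$.* Classify histories by their number of pieces, the change points at which they are continuous, and the type of each piece. The types are constant, nonconstant with $\gamma=0$, and nonconstant with $\gamma>0$. Continuity at a change point determines the initial size of the next piece. So each class is covered by a family indexed by an open subset of a Euclidean space, on which $\mathbf c$ is smooth. Every history outside $\Omega^\circ$ belongs to such a family with at most $p-1$ parameters.

Hence $\mathbf c(\mathcal M_K\setminus\Omega^\circ)$ has Hausdorff dimension at most $p-1$. On $\Omega^\circ$, the map $\mathbf c$ is an immersion and so is locally bi-Lipschitz. The preimage of this set in $\Omega^\circ$ thus also has dimension at most $p-1$.

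*Case 2: $y\in\Omega^\circ$.* We claim that $(x,y)\mapsto\mathbf c(x)-\mathbf c(y)$ has surjective derivative at every zero with $x\ne y$. Otherwise, some $v\ne0$ is orthogonal to the columns of both Jacobians. Then $P=v\cdot\mathbf e$ has at least $d$ zeros inside each epoch of $x$, and it vanishes at each change point of $x$. These are already $p=N-1$ zeros, so $P$ has no others. Consequently, the $i$th change point of $x$ is the $(d+1)i$th zero of $P$ in increasing order.

The same holds for $y$, so $x$ and $y$ have the same change points. By Lemma 9(i), the half-line splits into at most $dK\le N$ intervals on which $x-y$ has constant sign. This contradicts Lemma 10(ii) and proves the claim.

The pairs in Case 2 therefore form a manifold of dimension $2p-N=p-1$, possibly empty. Its projection to the first factor has Hausdorff dimension at most $p-1$. ∎

Theorems 5 and 6 follow from a second magnification.

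**Lemma 12.** *Let $h$ be regular and $N\ge p$. There is a polynomial map $G:\mathbb R^p\to\mathbb R^N$ with exactly $\mu(h)$ distinct zeros, at each of which its derivative is injective. There are also a zero $\zeta^0$ of $G$ and invertible affine maps $\Psi_\varepsilon:\zeta\mapsto(\theta,\sigma)$ such that, as $\varepsilon\downarrow0$, we have $\Psi_\varepsilon\to h$ uniformly on bounded sets and*
$$G_\varepsilon:=\frac{\mathbf c\circ\Psi_\varepsilon-\mathbf c(\Psi_\varepsilon(\zeta^0))}{\varepsilon}\longrightarrow G\quad\text{in }C^2\text{ on bounded sets.}$$

**Proof.** Choose a polynomial $T_i$ of degree $r_i+1$ with distinct real roots, such that $T_i'$ has leading coefficient $A_i$. Let $z_i^0$ be one of its roots. Fix $\alpha$ by $A_iz^{r_i}+\sum_k\alpha_{ik}z^k=T_i'(z)$, and put $w_i=\varepsilon^{1/(r_i+1)}$. Define
$$\Psi_\varepsilon(a,z)=\big(\theta(\alpha,w)+\varepsilon a,\ (s_i+w_iz_i)_i\big),\qquad\zeta^0=(0,z^0).$$
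By (3) and (4),
$$G_\varepsilon(a,z)=\int_0^1\partial_\theta\mathbf c\big(\Psi_\varepsilon(ta,z)\big)\,a\,dt+\sum_i\int_{z_i^0}^{z_i}Q_i(t)\,\mathbf e(s_i+w_it)\,dt .$$
This converges, with all derivatives, to $G(a,z)=La+\sum_iT_i(z_i)\mathbf e(s_i)$. By Lemma 11, the columns of $L$ and the vectors $\mathbf e(s_i)$ are independent. So $G$ vanishes exactly when $a=0$ and each $z_i$ is a root of $T_i$. Its derivative is injective there because the roots are simple. ∎

**Proof of Theorem 5.** Here $N=p$. A zero with invertible derivative persists under small $C^1$ perturbations. By Lemma 12, for small $\varepsilon$ there are $\mu(h)$ distinct points of $V$ at which $\mathbf c$ takes the same value and is a local diffeomorphism. All nearby values are then also taken at least $\mu(h)$ times in $V$. This proves the first assertion.

For the second, we use Rouché's theorem in several variables [13]. It states that if $F$ and $H$ are holomorphic maps into $\mathbb C^p$, defined near the closure of a bounded domain in $\mathbb C^p$, and $|H|<|F|$ on the boundary, then $F$ and $F+H$ have the same finite number of zeros in the domain.

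Let $M_0$ be the invertible matrix formed by $L$ and the columns $\mathbf e(s_i)$. By (3),
$$M_0^{-1}\big[\mathbf c(\theta^0+a,s+u)-\mathbf c(h)\big]=F(a,u)+O\Big(|a|^2+|a||u|+\sum_i|u_i|^{r_i+2}\Big),$$
where $F(a,u)=\big(a,(A_iu_i^{r_i+1}/(r_i+1))_i\big)$. This expansion also holds for complex arguments. The only zero of $F$ is the origin, with multiplicity $\mu(h)$.

On the boundary of the polydisc $\{|a_j|<\delta,\ |u_i|^{r_i+1}<\delta\}$, the norm $|F|$ is at least a constant times $\delta$, while the remainder is $o(\delta)$. Fix $\delta$ small. Every value sufficiently close to $\mathbf c(h)$ is then taken at most $\mu(h)$ times in the polydisc. If $V$ is small enough, histories in $V$ with a common SFS can be rescaled within the polydisc to have a common value of $\mathbf c$ of this kind. ∎

For the likelihood, write $\mathbf g^*=\mathbf g(x^*)$ and $|\mathbf g|=\sum_bg_b$, and define
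$$\Phi(x)=\sum_b\Big[g_b-g_b^*-g_b^*\log\frac{g_b}{g_b^*}\Big],\qquad g_b=g_b(x).$$
Separating the scale from the normalized spectrum gives
$$\Phi(x)=\Big[|\mathbf g|-|\mathbf g^*|-|\mathbf g^*|\log\frac{|\mathbf g|}{|\mathbf g^*|}\Big]+|\mathbf g^*|\big[\ell(x^*)-\ell(x)\big].$$
Along an equivalence class, the second term is constant. The first term has a unique critical point, its minimum at $|\mathbf g|=|\mathbf g^*|$. So the local minima of $\Phi$ are exactly the local maxima of $\ell$, scaled to have $|\mathbf g|=|\mathbf g^*|$. In particular, distinct local minima of $\Phi$ are inequivalent.

**Proof of Theorem 6.** Take $x^*=\Psi_\varepsilon(\zeta^0)$. Each summand of $\Phi$ equals $(g_b-g_b^*)^2$ times an analytic function of $(g_b,g_b^*)$, whose value at $g_b=g_b^*$ is $1/(2g_b^*)$. By (1) and Lemma 12,
$$\varepsilon^{-2}\,\Phi\circ\Psi_\varepsilon\longrightarrow\sum_b\frac{(WG)_b^2}{2g_b(h)}\quad\text{in }C^2\text{ on bounded sets.}$$
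The limit has a minimum with positive definite Hessian at each of the $\mu(h)$ zeros of $G$. Such minima persist under small $C^2$ perturbations. Hence, for a fixed small $\varepsilon$, the function $\Phi$ has $\mu(h)$ local minima in $V$ with positive definite Hessians. For the same reason, they persist when $x^*$ varies in a small open set. ∎

Theorem 7 needs a rule of signs indexed by allele counts. For a vector $v$, let $S^-(v)$ be its number of sign changes after zeros are deleted. Let $S^+(v)$ be the largest number of sign changes obtainable by assigning signs to the zeros.

**Lemma 13.** *Let $\pi_b(\tau)=\sum_mW_{bm}e^{-\lambda_m\tau}$, so that $g_b(h)=\int h\pi_b$. For every nonzero $\rho\in\mathbb R^{n-1}$, the function $\sum_b\rho_b\pi_b$ has at most $S^-(\rho)$ distinct zeros in $(0,\infty)$.*

**Proof.** We use the Moran representation of the SFS, as in [11]. In a Moran population of $n$ individuals, let each individual replace each other one at rate $1/2$ in rescaled time. The genealogy of the population is the coalescent. The number of descendants of one individual moves from $b$ to each of $b\pm1$ at rate $b(n-b)/2$. Let $J$ be the restriction of this generator to $\{1,\dots,n-1\}$. The expected number of ancestors at time $\tau$ with exactly $b$ descendants is $n(e^{\tau J})_{1b}$. Integrating against $dt=h\,d\tau$ gives $g_b(h)$ for every $h$, so $\pi_b(\tau)=n(e^{\tau J})_{1b}$.

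We now apply two classical facts. If $J$ is tridiagonal with positive subdiagonal and superdiagonal, then all minors of $e^{\tau J}$ are positive for $\tau>0$ [18]. If all minors of a square matrix $C$ are positive, then $S^+(Cv)\le S^-(v)$ for every $v\ne0$ [15, Chapter 3].

Put $v(\tau)=e^{\tau J}\rho$, so that $\sum_b\rho_b\pi_b=nv_1$. Let $\tau_1<\dots<\tau_k$ be positive zeros of $v_1$, and let $\tau_0=0$. Since $v(\tau_j)$ is nonzero and begins with a zero,
$$S^-(v(\tau_j))\le S^+(v(\tau_j))-1\le S^-(v(\tau_{j-1}))-1 .$$
Therefore $k\le S^-(\rho)$. ∎

**Proof of Theorem 7.** Let $x$ be a local minimum of $\Phi$, with sizes $\nu_i$ and change points $s_i$. Put $\Delta=\mathbf g(x)-\mathbf g^*$, and suppose that $\Delta\ne0$. Let $\rho_b=\Delta_b/g_b(x)$ and $P=\sum_b\rho_b\pi_b$. The first-order conditions are
$$\int_{s_{i-1}}^{s_i}P\,d\tau=0\quad(1\le i\le K),\qquad(\nu_i-\nu_{i+1})P(s_i)=0\quad(1\le i<K).$$

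If $\nu_i=\nu_{i+1}$, a small move of $s_i$ leaves the history unchanged and gives another local minimum. The first condition then forces $P$ to vanish on an interval, contrary to Lemma 13. So adjacent sizes differ, and $P$ vanishes at every change point as well as inside every epoch. Lemma 13 gives
$$S^-(\Delta)=S^-(\rho)\ge2K-1 .$$

Choose $2K$ indices along which $\Delta$ strictly alternates in sign. Cut the half-line into exactly $2K-1$ intervals on which $x-x^*$ is constant. There is a nonzero vector $a$, supported on the chosen indices, such that $P_a=\sum_ba_b\pi_b$ has integral zero on each interval. Then $P_a$ has at least $2K-1$ distinct zeros. By Lemma 13, $a$ also strictly alternates along the chosen indices, so $a\cdot\Delta\ne0$. But $a\cdot\Delta=\int(x-x^*)P_a=0$. This contradiction shows that $\Delta=0$, so $x$ is a global maximum of $\ell$. ∎

**Proof of Theorem 8.** The proof of [4, Theorem 12] shows that the unnormalized folded spectrum is a linear function of $(c_2,\dots,c_n)$ whose kernel is spanned by the coordinate vectors with odd index. Thus two histories have the same folded SFS exactly when their vectors $(c_m)_{m\text{ even}}$ are proportional. The proofs of Theorem 1, Corollary 2 and Theorems 4 and 5 hold for any index set $\mathcal I$. They give the thresholds $N\ge p+r(h)$, $N\ge d(2K-1)$ and, for $d=2,3$, $N\ge p+1$. Take $\mathcal I$ to be the even integers in $[2,n]$, so that $N=\lfloor n/2\rfloor$. ∎

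## 4. Discussion

The sign-change argument of Bhaskar and Song gives the best possible guarantee that holds for every history in their three models. If a null set of histories may be ignored, the leading term of the sample size falls by a quarter for exponential pieces and by a third for generalized-exponential pieces, and no further.

The lower bounds use the freedom to jump at change points, although the jumps can be arbitrarily small. If continuity is imposed on a piecewise-exponential model, then $1/x-1/y$ is continuous and piecewise affine with at most $2K-1$ pieces. Lemma 10(ii) then shows that $2K+1$ sequences suffice. Allowing jumps thus adds $K-1$ parameters but nearly doubles the sample size. Other restrictions, such as a constant ancestral size, will have their own thresholds.

All our results concern the exact expected spectrum, and they do not say how many sites are needed in practice. Theorem 7 excludes spurious local maxima at finite parameter values for perfect data from the model. It does not exclude optimization paths that run to the boundary of the parameter space, as described for noisy data in [17].

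Two questions remain open. For $d=2,3$ and $(d+1)K<n\le d(2K-1)$, the nonidentifiable regular histories form a nonempty null set. A dimension count suggests that its codimension is $n-(d+1)K$, but we have proved only that it is at least one. Also, the upper bound in Theorem 5 is local. We do not know whether a spectrum at $n=(d+1)K$ can be produced by more than $d^{K-1}$ inequivalent histories that are far apart.
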